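\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{The round complexity of learning unit-sphere games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang and Zhang proved that Cournot adjustment converges linearly in every two-player positive unit-sphere game, at a rate that depends on the game. We ask what a learning procedure can guarantee over all such games with $n$ actions per player. In each round the procedure sees the two payoff vectors, up to a worst-case relative error $n^{-\gamma}$. It must find a profile from which no player gains more than a factor $k$ by deviating. For $1+n^{-c}\le k\le n^c$, where $c>0$ depends only on $\gamma$, we prove matching upper and lower bounds. If the feedback is exact, or if $\gamma>1/2$, the optimal number of rounds for deterministic procedures is $\Theta(\sqrt{\log_k n})$. If $0<\gamma<1/2$, it is $\Theta(\log_k n)$, with or without randomization. One averaged form of Cournot adjustment attains both bounds. We also show that randomized procedures with exact feedback need $\Omega(\log\log n)$ rounds for every constant $k$.
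\end{abstract}

\section{Introduction}

In a positive unit-sphere game (PUSG), two players choose nonnegative unit vectors $x$ and $y$ and receive $x^TAy$ and $y^TBx$, where $A$ and $B$ are positive matrices. Tang and Zhang~\cite{TZ} showed that such a game has exactly one Nash equilibrium, and that repeated best responses, or \emph{Cournot adjustment}, approach it with exponentially decreasing error. Two examples indicate the limits of this guarantee.

\begin{example}
\emph{A slow cycle.} Let
$$
A=\begin{pmatrix}\eta&1\\1&\eta\end{pmatrix},\qquad B=\begin{pmatrix}1&\eta\\\eta&7\end{pmatrix}.
$$
For $\eta=0$, Cournot adjustment from the uniform profile visits, up to normalization,
$$
((1,1),(1,1)),\quad((1,1),(1,7)),\quad((7,1),(1,7)),\quad((7,1),(1,1))
$$
and then repeats. In each profile one player gains a factor $5/4$ by deviating. By continuity, a small enough $\eta>0$ keeps this factor above $6/5$ for any prescribed number of rounds.
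\end{example}

\begin{example}
\label{ex:tiers}
\emph{Hidden tiers.} The actions are divided into unknown tiers $0,\dots,N$, and tier $t$ has size proportional to $4^{(N-t)(N-t+1)}$. Apart from a tiny constant, an action in tier $t+1$ pays the average weight that the opponent puts on tier $t$, and an action in tier $0$ pays nothing. Best responses from the uniform profile uncover one tier per round. With $n$ actions there is room for about $\sqrt{\log n}$ tiers.
\end{example}

The first difficulty is peculiar to Cournot adjustment, and averaging removes it. The second turns out to affect every deterministic procedure. Call a profile a \emph{$k$-equilibrium} if no deviation multiplies a player's utility by more than $k$. We consider procedures that see the payoff vectors $Ay$ and $Bx$ in each round, up to a worst-case relative error $\tau$. Section~\ref{sec:model} gives the definitions.

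\begin{theorem}
\label{thm:main}
Fix $\gamma\in(0,\infty]$ with $\gamma\ne1/2$, and let $\tau=n^{-\gamma}$, so that $\gamma=\infty$ means exact feedback. There is $c>0$ such that, for all large $n$ and all $1+n^{-c}\le k\le n^c$, the least number of rounds that suffices to find a $k$-equilibrium of every $n\times n$ PUSG is
\begin{itemize}
\item $\Theta(\sqrt{\log_k n})$ for deterministic procedures, if $\gamma>1/2$;
\item $\Theta(\log_k n)$ for both deterministic and randomized procedures, if $\gamma<1/2$.
\end{itemize}
All constants depend only on $\gamma$.
\end{theorem}

For $k=1+\epsilon$ with $n^{-c}\le\epsilon\le1$, the two bounds are $\Theta(\sqrt{(\log n)/\epsilon})$ and $\Theta((\log n)/\epsilon)$. Hence the logarithmic dependence on the error in~\cite{TZ} cannot be made uniform over games: no deterministic procedure works in $\mathrm{polylog}(n/\epsilon)$ rounds. Also, the deterministic round complexity is squared when the feedback error crosses $n^{-1/2}$.

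For randomized procedures with $\gamma>1/2$ we do not obtain a tight bound. Theorem~\ref{thm:random} shows that they need $\Omega(\log\log n)$ rounds for constant $k$, even with exact feedback.

\section{Learning in unit-sphere games}
\label{sec:model}

We write $\|\cdot\|$ for the $2$-norm, $\one$ for the all-ones vector, and $u=\one/\sqrt n$. Inequalities between vectors are entrywise. A PUSG $A\times B$ is given by two positive $n\times n$ matrices. A \emph{strategy} is a vector $x\ge0$ with $\|x\|=1$. The best response to $y$ is $Ay/\|Ay\|$, and it earns $\|Ay\|$.

\begin{definition}
For $k>1$, a profile $(x,y)$ is a \emph{$k$-equilibrium} if
$$
x^TAy\ge\|Ay\|/k\qquad\text{and}\qquad y^TBx\ge\|Bx\|/k.
$$
\end{definition}

This is the multiplicative notion that~\cite[Section 5]{TZ} uses for mixed strategies. Like the game itself, it is unchanged when a payoff matrix is rescaled. It says that $\cos\angle(x,Ay)$ and $\cos\angle(y,Bx)$ are both at least $1/k$.

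\begin{definition}
A \emph{$T$-round procedure with feedback error $\tau$} submits a profile $(x,y)$ in each of $T$ rounds and receives vectors $a,b$ with
$$
\|a-Ay\|\le\tau\|Ay\|,\qquad\|b-Bx\|\le\tau\|Bx\|.
$$
It then outputs a profile. Its choices are arbitrary measurable functions of the earlier feedback and, if it is randomized, of a random seed. It must succeed for every feedback rule that obeys these inequalities, with probability at least $2/3$ if it is randomized.
\end{definition}

Cournot adjustment, fictitious play and gradient dynamics all fit this model. Only rounds are counted, and the players may pool what they observe. They have no other access to the matrices. In particular, they are not given products with $A^T$ or $B^T$. The same feedback has been studied for zero-sum games on simplices~\cite{HSEK}.

Since equilibria are eigenvectors of $AB$ and $BA$~\cite{TZ}, the closest earlier work concerns eigenvectors and matrix-vector products. For symmetric matrices, Kuczy\'nski~\cite{K86} studied the number of products needed for a small residual, and Kuczy\'nski and Wo\'zniakowski~\cite{KW} gave gap-free bounds for the top eigenvalue of a positive definite matrix. Lower bounds for approximating the top eigenpair and for low-rank approximation appear in~\cite{SER,BN}. For nonsymmetric matrices, bounds in terms of an eigenvalue gap appear in~\cite{CZ,CEMMU}. These results do not settle our question. Their hard instances have entries of both signs, and a $k$-equilibrium need not be near the top eigenvector. The Perron vector algorithm of~\cite{AJSS} reads the entries of the matrix, so it lies outside the model. Finally, the loss of speed under inexact feedback has a well-known analogue in convex optimization~\cite{DGN}.

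\section{Solving PUSGs via averaged Cournot adjustments}

This section proves the upper bounds. The players alternate slightly perturbed best responses, and then average them over a stretch of time on which they grow at a nearly steady rate.

\subsection{Averaged Cournot adjustments}

Choose a block length $L$, a threshold $h$ and a perturbation size $\kappa$ by
$$
\begin{array}{llll}
L=\lceil14/\sqrt{1-1/k}\,\rceil,&h=1,&\kappa=L^{-3/2}&\text{if }k\le6^4,\\[2pt]
L=1,&h=\tfrac14\ln k,&\kappa=1/k&\text{if }k>6^4.
\end{array}
$$
Put $D=\ln(16n/\kappa^2)$. In both cases $\kappa\le1/12$, $1\le h\le D$, $\ln L\le D$ and $L^2/h=\Theta(1/\ln k)$. Let
$$
\Gamma(a)=a^++\kappa\|a\|u,
$$
where $a^+$ is the entrywise positive part. The second term plays the role of teleportation in PageRank. Given an integer $N$, the procedure is as follows.

\begin{enumerate}
\item Set $x_0=u$. For $0\le s<(N+2)L$, obtain an estimate $b_s$ of $Bx_s$ and set $y_s=\Gamma(b_s)$. Then obtain an estimate $a_s$ of $Ay_s$ and set $x_{s+1}=\Gamma(a_s)$. Each estimate takes one round, in which the normalized vector is submitted and the feedback is rescaled.
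\item For $0\le j\le N+1$, let $I_j=\{jL,\dots,(j+1)L-1\}$ and
$$
U_j(\theta)=\sum_{s\in I_j}e^{-\theta s/L}x_s,\qquad f_j(\theta)=\ln\|U_j(\theta)\|.
$$
For $1\le j\le N$, let $\theta_j$ solve $f_{j+1}(\theta)=f_{j-1}(\theta)$. Call $j$ \emph{balanced} if $f_{j+1}(\theta_j)\le f_j(\theta_j)+h$.
\item Pick a balanced $j$. With $\mu=e^{-\theta_j/L}$ and
$$
w_s=\frac{|\{r\in I_{j-1}:r\le s\}|-|\{r\in I_{j+1}:r\le s\}|}{L},
$$
output the normalizations of $X=\sum_sw_s\mu^sx_s$ and $Y=\sum_sw_s\mu^sy_s$.
\end{enumerate}

Since the $x_s$ are positive, $-f_j'(\theta)$ is a weighted mean of the numbers $s/L$, $s\in I_j$. Thus
\begin{equation}
\label{eq:slope}
-(j+1)\le f_j'\le-j.
\end{equation}
In particular $(f_{j+1}-f_{j-1})'\le-1$, so $\theta_j$ exists and is unique.

Assume $\tau\le\kappa$ for the rest of this section. Then $\|y_s-Bx_s\|\le(\tau+\kappa(1+\tau))\|Bx_s\|\le3\kappa\|Bx_s\|$, and likewise for $x_{s+1}$. Hence
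\begin{equation}
\label{eq:step}
\|y_s-Bx_s\|\le4\kappa\|y_s\|,\qquad\|x_{s+1}-Ay_s\|\le4\kappa\|x_{s+1}\|.
\end{equation}
Moreover, if $v=u$ or $v$ is in the range of $\Gamma$, then
\begin{equation}
\label{eq:sandwich}
\tfrac\kappa2\|v\|u\le v\le\sqrt n\,\|v\|u.
\end{equation}

\subsection{Number of rounds}

We first check that a balanced index gives a correct output.

\begin{lemma}
\label{lem:balanced}
If $j$ is balanced, the output is a $k$-equilibrium.
\end{lemma}
\begin{proof}
Evaluate all $U_i$ at $\theta_j$, and let $X'=\sum_sw_s\mu^{s+1}x_{s+1}$. The choice of weights gives $X,X'\ge U_j$ and $X-X'=(U_{j-1}-U_{j+1})/L$.

At most $3L$ weights are nonzero, and any $3L$ nonnegative vectors satisfy $\sum\|v_s\|\le\sqrt{3L}\,\|\sum v_s\|$. So \eqref{eq:step} yields, with $\sigma=7\kappa\sqrt L$,
$$
\|BX-Y\|\le\sigma\|Y\|,\qquad\|\mu AY-X'\|\le\sigma\|X'\|.
$$
We use the fact that $\|v-v'\|\le\delta\|v'\|$ with $\delta<1$ implies $\cos\angle(v,v')\ge\sqrt{1-\delta^2}\ge1-\delta^2$.

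Suppose $k\le6^4$. Then $\sigma=7/L$ and $L\ge14$. As $U_{j-1}$ and $U_{j+1}$ are nonnegative, $\|X-X'\|\le\sqrt2\,e\|U_j\|/L\le4\|X\|/L$. Therefore $\|\mu AY-X\|\le13\|X\|/L$. Both cosines are at least $1-(13/L)^2\ge1/k$.

Suppose $k>6^4$. Then $\sigma=7/k$, so $\cos\angle(Y,BX)\ge1-\sigma^2\ge1/k$. Here $X=U_{j-1}+U_j$ and $X'=U_j+U_{j+1}$ have norms at most $2k^{1/4}\|U_j\|$, while $X^TX'\ge\|U_j\|^2$. Hence
$$
\cos\angle(X,AY)\ge\frac{1/(4\sqrt k)-7/k}{1+7/k}\ge\frac{2/k}{1+7/k}\ge\frac1k. \qedhere
$$
\end{proof}

If there is no balanced index, the growth rate has to keep rising.

\begin{lemma}
\label{lem:drift}
If neither $j$ nor $j+1$ is balanced, then $\theta_{j+1}>\theta_j+h$.
\end{lemma}
\begin{proof}
The function $f_{j+1}-f_j$ exceeds $h$ at $\theta_j$. At $\theta_{j+1}$ it equals $f_{j+1}-f_{j+2}<-h$. By \eqref{eq:slope}, its derivative lies in $[-2,0]$.
\end{proof}

\begin{theorem}
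\label{thm:upper}
Let $k>1$. For a suitable $N$, averaged Cournot adjustment finds a $k$-equilibrium of every $n\times n$ PUSG
\begin{itemize}
\item in $O(D/\ln k)$ rounds, if $\tau\le\kappa$;
\item in $O(\sqrt{D/\ln k})$ rounds, if $\tau\le\kappa/(4L\sqrt n)$.
\end{itemize}
\end{theorem}
\begin{proof}
The procedure takes $2(N+2)L$ rounds. By Lemma~\ref{lem:balanced}, it suffices to show that some index is balanced. Suppose that none is.

For the first claim, take $N=\lceil4LD/h\rceil+1$, which gives $O(L^2D/h)$ rounds. By \eqref{eq:sandwich}, $\|Bx_s\|/\|x_s\|$ lies between $\frac\kappa2\|Bu\|$ and $\sqrt n\|Bu\|$. Also $\|y_s\|/\|Bx_s\|\in[1/2,2]$. The same estimates hold for $A$. With $\Lambda=\|Au\|\|Bu\|$, we get
$$
e^{-D}\Lambda\le\|x_{s+1}\|/\|x_s\|\le e^D\Lambda.
$$
The norm of $U_j$ is between $1$ and $L$ times the largest norm of its terms. Therefore
$$
|f_{j+1}(\theta)-f_{j-1}(\theta)-2L\ln\Lambda+2\theta|\le2LD+\ln L.
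$$
So every $\theta_j$ is within $2LD$ of $L\ln\Lambda$. But Lemma~\ref{lem:drift} gives $\theta_N-\theta_1>(N-1)h\ge4LD$, a contradiction.

For the second claim, take $J=\lceil40+\sqrt{8D/h}\,\rceil$ and $N=4J-1$, which gives $O(L\sqrt{D/h})$ rounds. The map $F(x)=\Gamma(A\,\Gamma(Bx))$ is monotone and positively homogeneous on nonnegative vectors. Each entry of $\Gamma(Bx_s)$ is at least $\kappa\|Bx_s\|/\sqrt n$, and differs from the same entry of $y_s$ by at most $2\tau\|Bx_s\|$. The relative error in each entry is thus at most $1/(2L)$. The same holds for $A$, so
$$
e^{-2/L}F(x_s)\le x_{s+1}\le e^{2/L}F(x_s).
$$
Brouwer's theorem, applied to $x\mapsto F(x)/\|F(x)\|_1$ on the simplex, gives a strategy $v$ and $\rho>0$ with $F(v)=\rho v$. By \eqref{eq:sandwich}, $v/\sqrt n\le x_0\le2v/\kappa$. Induction on $s$ now shows that
$$
\bigl|\ln\|x_s\|-s\ln\rho\bigr|\le D+2s/L.
$$
Since $s/L\le5J$, the value $f_j(\theta)$ is within $2D+10J$ of $\max_{s\in I_j}s(\ln\rho-\theta/L)$. This maximum is monotone in $j$. Hence, for every $\theta$,
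\begin{equation}
\label{eq:valley}
\min\{f_0(\theta),f_{4J}(\theta)\}-f_{2J}(\theta)\le4D+20J.
\end{equation}

Now take $\theta=\theta_{2J}$. The function $g_j=f_{j+1}-f_{j-1}$ vanishes at $\theta_j$ and has derivative at most $-1$. By Lemma~\ref{lem:drift}, $g_{2J+i}(\theta)\ge ih$ and $g_{2J-i}(\theta)\le-ih$ for $1\le i\le2J-1$. Summing over odd $i$ shows that the left side of \eqref{eq:valley} is at least $J^2h$. Our choice of $J$ gives $J^2h>4D+20J$, a contradiction.
\end{proof}

If $1+n^{-c}\le k\le n^c$, then $L=O(n^{c/2})$, $1/\kappa=O(n^c)$ and $D=O(\log n)$. For large $n$, the first condition on $\tau=n^{-\gamma}$ holds when $c<\gamma$, and the second when $1/2+2c<\gamma$. This proves the upper bounds of Theorem~\ref{thm:main}.

\section{Lower bounds via chain games}

We now construct games in which the growth rate does keep rising, and hide the place where it stops.

\subsection{Chain games}

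\begin{definition}
Let $e_0,\dots,e_N\in\mathbb R^n$ be nonnegative, and let $\lambda_t=\lambda_0k^{2t}$ with $\lambda_0>0$. The \emph{chain game} is the PUSG $M\times M$, where
$$
M=C+n^{-3}\one\one^T,\qquad C=\sum_{t<N}\lambda_te_{t+1}e_t^T.
$$
For a strategy $x$, put $P(x)=\bigl(\sum_{t<N}(\lambda_te_t^Tx)^2\bigr)^{1/2}$. Call $x$ \emph{$\zeta$-shallow} if
$$
\lambda_Ne_N^Tx+k^2n^{-2}\le\zeta P(x).
$$
\end{definition}

The next lemma is a finite, quantitative form of the classical fact that a shift with increasing weights is hyponormal.

\begin{lemma}
\label{lem:chain}
Let $\zeta>0$ satisfy $(1+\zeta)^3<k$. Suppose that, for all nonnegative $\alpha\in\mathbb R^{N+1}$,
\begin{equation}
\label{eq:frame}
\frac{\|\alpha\|}{1+\zeta}\le\Bigl\|\sum_t\alpha_te_t\Bigr\|\le(1+\zeta)\|\alpha\|.
\end{equation}
Then no pair of $\zeta$-shallow strategies is a $k$-equilibrium of the chain game.
\end{lemma}
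\begin{proof}
Let $x$ be $\zeta$-shallow. We have $\|Mx\|\ge\|Cx\|\ge P(x)/(1+\zeta)$. Also $C^Tx=k^{-2}\sum_{t<N}(\lambda_{t+1}e_{t+1}^Tx)e_t$, so
$$
\|M^Tx\|\le\frac{1+\zeta}{k^2}\bigl(P(x)+\lambda_Ne_N^Tx\bigr)+n^{-2}\le\frac{(1+\zeta)^2}{k^2}P(x)<\frac{\|Mx\|}k.
$$
If $y$ is also $\zeta$-shallow, then
$$
(x^TMy)(y^TMx)\le\|M^Tx\|\|M^Ty\|<\|Mx\|\|My\|/k^2.
$$
So one of the two equilibrium inequalities fails.
\end{proof}

\subsection{Exact feedback}

We use a resisting oracle in the sense of Nemirovski and Yudin~\cite{NY}. It fixes the tiers of Example~\ref{ex:tiers} one at a time, so that every vector submitted so far has the same average on all remaining tiers. The tiers may be fractional. As in Beck and Fiala~\cite{BF}, choosing a vertex of a polytope keeps the number of fractional coordinates small.

\begin{theorem}
\label{thm:exact}
Let $c=10^{-4}$, let $n$ be large, and let $1+n^{-c}\le k\le n^c$. Every deterministic procedure with exact feedback and $T\le\frac1{30}\sqrt{\log_kn}$ rounds fails to find a $k$-equilibrium of some PUSG $M\times M$ with entries in $[n^{-3},1]$. This holds even if it may multiply $M$ by $\sqrt n$ arbitrary real vectors in each round.
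\end{theorem}
\begin{proof}
Let $N=\lfloor\frac1{10}\sqrt{\log_kn}\rfloor$. Then $10\le N\le n^{0.01}$, $N\ge\frac1{11}\sqrt{\log_kn}$ and $T\le N/2-1$. Define real numbers
$$
n_t=\nu k^{2(N-t)(N-t+1)}\qquad(0\le t\le N+1),
$$
with $\nu$ chosen so that $n_0+\dots+n_N=n$. Since $k^{2N(N+1)}\le n^{0.04}$, we have $n_t\ge\nu\ge n^{0.9}$. Put
$$
m_t=n_t+\dots+n_N,\qquad\lambda_t=\sqrt{n_{t+1}/n_t}=k^{2(t-N)}.
$$

\emph{The tiers.} Treat the output as submitted in round $T+1$. Let $V_t$ consist of $\one$ and all vectors submitted in rounds up to $t+1$. Start with $r_0=\one$. For $t=0,\dots,N-1$, let $z_t$ be a vertex of the polytope
$$
\Bigl\{z:\ 0\le z\le r_t,\quad z^Tv=\frac{n_t}{m_t}\,r_t^Tv\ \text{ for all }v\in V_t\Bigr\},
$$
and set $r_{t+1}=r_t-z_t$. The polytope is nonempty because it contains $(n_t/m_t)r_t$. Finally set $z_N=r_N$. Then $\sum_tz_t=\one$, and induction on $s$ gives
\begin{equation}
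\label{eq:averages}
\frac{z_s^Tv}{n_s}=\frac{r_s^Tv}{m_s}=\frac{r_t^Tv}{m_t}\qquad(v\in V_t,\ t\le s\le N).
\end{equation}
In particular $z_s^T\one=n_s$. We use the chain game with $e_t=z_t/\sqrt{n_t}$, for which $C=\sum_{s<N}z_{s+1}z_s^T/n_s$.

\emph{The answers.} If $v$ is submitted in round $t+1$, then by \eqref{eq:averages},
$$
Cv=\sum_{s<t}\frac{z_s^Tv}{n_s}z_{s+1}+\frac{r_t^Tv}{m_t}r_{t+1}.
$$
This involves only $z_0,\dots,z_t$. So the oracle can choose $z_t$ after seeing the vectors of round $t+1$ and answer at once. All its answers are exact for the final matrix $M$, whose entries lie in $[n^{-3},1/\nu+n^{-3}]$.

\emph{Condition \eqref{eq:frame}.} Let $\zeta=n^{-1/1000}$, so that $(1+\zeta)^3<k$. Each polytope has at most $N\sqrt n$ equations. So at most that many coordinates $i$ satisfy $0<(z_t)_i<(r_t)_i$. Outside a set of at most $N^2\sqrt n\le n^{0.52}$ coordinates, all the $z_t$ therefore have entries $0$ or $1$. It follows that $\|e_t\|^2\ge1-n^{-1/3}$. As the $e_t$ are nonnegative, this gives the lower bound in \eqref{eq:frame}. For the upper bound, Jensen's inequality gives
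$$
\sum_i\Bigl(\sum_t(z_t)_i\frac{\alpha_t}{\sqrt{n_t}}\Bigr)^2\le\sum_i\sum_t(z_t)_i\frac{\alpha_t^2}{n_t}=\|\alpha\|^2.
$$

\emph{The output is shallow.} Let $x$ be either output strategy, and put $\bar x_t=z_t^Tx/n_t$. Then $\lambda_te_t^Tx=\sqrt{n_{t+1}}\,\bar x_t$, and $\bar x_N=\bar x_T$ by \eqref{eq:averages}. Therefore
$$
\lambda_Ne_N^Tx\le\sqrt{\frac{n_{N+1}}{n_{T+1}}}\,P(x)=k^{-(N-T-1)(N-T)}P(x)\le k^{-N^2/4}P(x)\le n^{-1/500}P(x).
$$
The mean of the $\bar x_t$ with weights $n_t/n$ is $\|x\|_1/n\ge1/n$. Their maximum is attained at some $t<N$, because $\bar x_N=\bar x_T$. Hence $P(x)\ge1/n$ and $k^2n^{-2}\le n^{2c-1}P(x)$. So $x$ is $\zeta$-shallow, and Lemma~\ref{lem:chain} applies.
\end{proof}

\subsection{Inexact feedback}

Once the error is polynomially larger than $n^{-1/2}$, each tier after the first can be a single action. A much longer chain then fits into the game.

\begin{theorem}
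\label{thm:noisy}
Fix $0<\gamma<1/2$, and put $\delta=(1/2-\gamma)/10$ and $c=\delta/4$. Let $n$ be large and $1+n^{-c}\le k\le n^c$. For every randomized procedure with $T\le c\log_kn$ rounds, there are a PUSG and a feedback rule with error $n^{-\gamma}$ under which it finds a $k$-equilibrium with probability at most $4n^{-\delta}$.
\end{theorem}
\begin{proof}
Let $N=\lfloor\frac\delta2\log_kn\rfloor$. Then $T+1\le N\le n^\delta$ and $k^{2N}\le n^\delta$. Take $\lambda_t=k^{2t}$ and $e_0=u$. Let $e_1,\dots,e_N$ be distinct standard basis vectors, chosen uniformly at random. For $\alpha\ge0$,
$$
\|\alpha\|^2\le\Bigl\|\sum_t\alpha_te_t\Bigr\|^2=\|\alpha\|^2+\frac{2\alpha_0}{\sqrt n}\sum_{t\ge1}\alpha_t\le\bigl(1+\sqrt{N/n}\bigr)\|\alpha\|^2.
$$
So the hypotheses of Lemma~\ref{lem:chain} hold with $\zeta=n^{-1/4}$.

Consider the run in which round $r$ is answered using the truncated matrix
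$$
M_r=\sum_{t<r}\lambda_te_{t+1}e_t^T+n^{-3}\one\one^T.
$$
Again treat the output as round $T+1$. A strategy $v$ submitted in round $r$ depends only on the seed and on $e_1,\dots,e_{r-1}$. Conditionally on these,
$$
\E\sum_{t=r}^N\lambda_te_t^Tv\le Nn^\delta\frac{\|v\|_1}{n-N}\le2n^{2\delta-1/2}\,u^Tv.
$$
There are at most $2n^\delta$ submitted strategies. By Markov's inequality, with probability at least $1-4n^{-\delta}$ all of them satisfy
\begin{equation}
\label{eq:hidden}
\sum_{t=r}^N\lambda_te_t^Tv\le n^{4\delta-1/2}\,u^Tv.
\end{equation}

Suppose this happens. Since $\|Mv\|\ge u^Tv$ and $4\delta-1/2\le-\gamma$, every answer has relative error at most $n^{-\gamma}$. For an output strategy $v$, we have $P(v)\ge u^Tv\ge n^{-1/2}$, and \eqref{eq:hidden} gives $\lambda_Ne_N^Tv\le n^{-0.3}P(v)$. So both output strategies are $\zeta$-shallow, and the procedure fails.

The feedback rule returns $M_rv$ in round $r$ if that answer is within the allowed error, and $Mv$ otherwise. On the event above it produces the run just analyzed. Averaging over $e_1,\dots,e_N$ gives a fixed game with the stated bound.
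\end{proof}

Theorems~\ref{thm:upper}, \ref{thm:exact} and~\ref{thm:noisy} together prove Theorem~\ref{thm:main}.

\section{Randomized procedures with exact feedback}

The oracle of Theorem~\ref{thm:exact} builds its game from the vectors it receives, so it says nothing about randomized procedures. We now place noise inside the game, so that each tier masks the later ones.

\subsection{A random game}

Let $n$ be large and $1\le T\le\frac1{10}\ln\ln n$. Put $n_0=n$ and $n_{t+1}=\lfloor n_t^{1/100}\rfloor$ for $t\le T$. Then $\ln n_t\le101\ln n_{t+1}$, so
$$
\ell:=n_{T+1}\ge e^{\sqrt{\ln n}}.
$$
Let $R_0=[n]$, and let $R_{t+1}$ be a uniformly random subset of $R_t$ of size $n_{t+1}$. For $0\le t\le T$, the matrix $G_t$ of \emph{level $t$} vanishes outside $R_{t+1}\times R_t$. On that rectangle,
$$
(G_t)_{ij}=n_t^{-1/8}\bigl(b_{ij}g_{ij}+n_t^{-1/2}g'_{ij}\bigr).
$$
Here $b_{ij}$ is Bernoulli with mean $n_t^{-1/2}$, and $g_{ij},g'_{ij}$ are normal with mean $1$ and standard deviation $1/n_{t+1}$. All these variables are independent, and each level has its own. The game is $M\times M$, where
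$$
M=G_0+\dots+G_T+n^{-3}\one\one^T.
$$
Let $\mathcal E$ be the event that all the normal variables lie in $[1/2,2]$. A union bound gives $\Pr[\mathcal E]\ge1-1/\ell$, and $M>0$ on $\mathcal E$.

Fix a deterministic $T$-round procedure, defined on every sequence of answers. The last term of $M$ is known, so we leave it out of the answers. For a strategy $v$, write $v(R)=\sum_{j\in R}v_j$.

\subsection{What the procedure cannot learn}

We need three standard facts about information, measured in nats.

\begin{lemma}[see \cite{PW}]
\label{lem:info}
\leavevmode
\begin{enumerate}
\item[(a)] The total variation distance between $\mathcal N(a,\sigma^2I)$ and $\mathcal N(a',\sigma^2I)$ is at most $\|a-a'\|/\sigma$.
\item[(b)] If $Z\sim\mathcal N(0,\sigma^2)$ is independent of $(S,V)$, then $I(S;S+Z\mid V)\le\frac12\ln(1+\E S^2/\sigma^2)$.
\item[(c)] (Donsker--Varadhan) If $f$ is bounded and $U'$ is a copy of $U$ independent of $V$, then $\E f(U,V)\le I(U;V)+\ln\E e^{f(U',V)}$.
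\end{enumerate}
\end{lemma}

First we show that the procedure does not locate the last set. The proof uses the leverage score bound for uniform samples of Cohen et al.~\cite{CLMMPS}, whose short argument we include.

\begin{lemma}
\label{lem:last}
With probability $1-O(T/\ell)$, both output strategies $v$ satisfy $v(R_{T+1})\le(\ell^2/n_T)\,v(R_T)$.
\end{lemma}
\begin{proof}
\emph{An auxiliary run.} For $0\le t<T$, we answer round $t+1$ using a matrix $K_t$, starting with $K_0=G_0$. Let $X_t$ be the matrix whose columns are the strategies submitted in rounds $1,\dots,t+1$. For $i\in R_{t+1}$, let $P_i=\{j\in R_t:b_{ij}=1\}$, using the variables of level $t$.

For a matrix $W$ supported on $R_{t+1}\times R_{t+1}$, define $C_t(W)$ as follows. For $i\in R_{t+1}$, its $i$th row is the minimum-norm least-squares solution $\xi$, supported on $P_i$, of $\xi X_t=W_iX_t$. Its other rows vanish. Thus $C_t(W)$ is a linear function of $WX_t$. Put
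$$
\Pi_t(W)=W-C_t(W),\qquad K_{t+1}=K_t+\Pi_t(G_{t+1}).
$$
Also put $K_{-1}=0$, and let $\Pi_{-1}$ be the identity. Let $\mathcal F_t$ denote the sets $R_0,\dots,R_t$ together with the variables of the levels below $t$. By induction, $\mathcal F_t$ determines $K_{t-1}$, $\Pi_{t-1}$ and $X_t$. Likewise $\mathcal F_T$ determines the output.

\emph{The corrections are small.} Fix $t<T$ and write $m=n_{t+1}$. Let $\mathcal E_t$ be the event that, for all $i,j\in R_{t+1}$, row $j$ of $X_t$ is a combination of the rows in $P_i$ with a coefficient vector of norm at most $2m^2n_t^{-1/4}$. We claim that $\Pr[\mathcal E_t]\ge1-1/m$.

Condition on $\mathcal F_t$. For $S\subseteq R_t$, let $Q_S$ be the orthogonal projector onto the column space of the submatrix of $X_t$ with rows in $S$. Its trace is at most $2T$. If $P$ contains each element of $R_t$ independently with probability $n_t^{-1/2}$, then
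$$
n_t^{-1/2}\sum_{j\in R_t}\E(Q_{P\cup\{j\}})_{jj}=\E\operatorname{tr}Q_P\le2T\le m.
$$
The sum of $(Q_{P_i\cup\{j\}})_{jj}$ over $i,j\in R_{t+1}$ therefore has mean at most $m^3n_t^{-1/2}$. With probability at least $1-1/m$, each of its terms $q$ is at most $m^4n_t^{-1/2}\le1/2$. A projector fixes its column space, and the off-diagonal entries in row $j$ have squared sum $q-q^2$. So row $j$ of $X_t$ is a combination of the rows in $P_i\setminus\{j\}$ with squared coefficient norm $q/(1-q)$. This proves the claim.

On $\mathcal E_t$ we have $\Pi_t(W)X_t=0$ for every $W$ as above. If the entries of $W$ are also at most $1$ in absolute value, then $C_t(W)$ has Frobenius norm at most $2m^{7/2}n_t^{-1/4}$.

\emph{Comparison with the true game.} Put $W_t=G_{t+1}+\dots+G_T$ and
$$
Z_t=K_{t-1}+\Pi_{t-1}(G_t+W_t)\qquad(0\le t\le T).
$$
Then $Z_0=G_0+\dots+G_T$ and $Z_T=K_T$. On $\mathcal E_t$, the matrix $\Pi_t(W_t)$ annihilates all strategies submitted up to round $t+1$, so $\Pi_{t-1}$ fixes it. Hence, on $\mathcal E_t$,
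$$
Z_{t+1}=K_{t-1}+\Pi_{t-1}(G_t)+\Pi_t(W_t)=K_{t-1}+\Pi_{t-1}\bigl(G_t-C_t(W_t)+W_t\bigr).
$$
Condition on everything except the variables $g_{ij}$ of level $t$. This fixes $K_{t-1}$, $\Pi_{t-1}$, $C_t$, $W_t$ and $\mathcal E_t$. The entries of $G_t$ with $b_{ij}=1$ remain independent normal variables with standard deviation $n_t^{-1/8}/m$, and $C_t(W_t)$ is supported on these entries. Suppose that $\mathcal E_t$ holds and that the entries of $W_t$ are at most $1$ in absolute value. By Lemma~\ref{lem:info}(a), the conditional laws of $Z_t$ and $Z_{t+1}$ are then within total variation distance $2m^{9/2}n_t^{-1/8}\le1/m$.

The condition on $W_t$ holds on $\mathcal E$, so it fails with probability at most $1/\ell$. Summing over $t$, the laws of $(R_1,\dots,R_{T+1},Z_0)$ and $(R_1,\dots,R_{T+1},K_T)$ are within distance $3T/\ell$.

It remains to prove the lemma for the procedure run against $K_T$. If all the events $\mathcal E_t$ hold, then $K_TX_t=K_tX_t$ for every $t<T$, so this run is the auxiliary run. The output of the auxiliary run is determined by $\mathcal F_T$. Given $\mathcal F_T$, the mean of $v(R_{T+1})$ is $(\ell/n_T)\,v(R_T)$. Markov's inequality completes the proof.
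\end{proof}

Next we show that the procedure cannot exploit the large entries of any level. We combine a channel capacity argument, as used in adaptive sparse recovery~\cite{PrW}, with the information bound on selection bias of~\cite{RZ}.

\begin{lemma}
\label{lem:spikes}
With probability $1-O(T/\ell)$, both output strategies $v$ satisfy $\|G_tv\|_\infty\le n_{t+1}^6n_t^{-1/8}$ for all $t\le T$.
\end{lemma}
\begin{proof}
Fix $t$ and write $m=n_{t+1}$. Condition on all the sets and on the other levels. The output is then a function of at most $2T$ adaptive products with $G_t$. By Gram--Schmidt, we may assume that the vectors $w\in\mathbb R^{R_t}$ used in these products are orthonormal.

Let $H=(b_{ij}g_{ij})$. After rescaling and subtracting a known vector, each answer is $Hw$ plus centered normal noise. The noise has independent coordinates of variance $n_t^{-1}m^{-2}$. By orthonormality, it is independent of $H$ and of the earlier answers. Also $\E(H_iw)^2\le\E\|H_i\|^2\le2\sqrt{n_t}$ for each row $H_i$. The chain rule and Lemma~\ref{lem:info}(b) give
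$$
I(H;v)\le Tm\ln\bigl(1+2n_t^{3/2}m^2\bigr)\le m^3.
$$
Almost surely $H$ determines the $b_{ij}$. Since $0\le v_j\le1$ and $v(R_t)\le\sqrt{n_t}$, Lemma~\ref{lem:info}(c) gives, for each $i\in R_{t+1}$,
$$
\E\sum_jb_{ij}v_j\le m^3+\ln\E\exp\Bigl(n_t^{-1/2}\sum_{j\in R_t}(e^{v_j}-1)\Bigr)\le m^3+2.
$$
So $\sum_{i,j}b_{ij}v_j\le2m^5$ with probability at least $1-1/m$. If $\mathcal E$ also holds, every entry of $G_tv$ lies between $0$ and $2n_t^{-1/8}(2m^5+1)\le m^6n_t^{-1/8}$. Take a union bound over $t$ and the two output strategies.
\end{proof}

\subsection{The lower bound}

\begin{theorem}
\label{thm:random}
Let $n$ be large. For every randomized procedure with exact feedback and at most $\frac1{10}\ln\ln n$ rounds, there is an $n\times n$ PUSG on which it finds an $e^{\sqrt{\ln n}}$-equilibrium with probability at most $1/10$.
\end{theorem}
\begin{proof}
Fix the seed, and let $(x,y)$ be the output on the random game. With probability $1-O(T/\ell)$, the event $\mathcal E$ and the conclusions of Lemmas~\ref{lem:last} and~\ref{lem:spikes} all hold. Assume they do.

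Looking at one row of $G_s$ gives
\begin{equation}
\label{eq:floor}
x(R_s)\le2n_s^{5/8}\|Mx\|\qquad(0\le s\le T).
\end{equation}
By Lemma~\ref{lem:spikes}, $x^TG_ty\le n_{t+1}^6n_t^{-1/8}\,x(R_{t+1})$. For $t<T$, we apply \eqref{eq:floor} with $s=t+1$ and use $n_t\ge n_{t+1}^{100}$ to get
$$
x^TG_ty\le2n_{t+1}^{6-25/2+5/8}\|Mx\|\le\ell^{-5}\|Mx\|.
$$
For $t=T$, Lemma~\ref{lem:last} and \eqref{eq:floor} with $s=T$ give
$$
x^TG_Ty\le2\ell^8n_T^{-1/2}\|Mx\|\le\ell^{-5}\|Mx\|.
$$
The constant term of $M$ contributes at most $n^{-2}$. This is at most $\ell^{-5}\|Mx\|$ by \eqref{eq:floor} with $s=0$, since $x(R_0)\ge1$. Altogether,
$$
x^TMy\le(T+2)\ell^{-5}\|Mx\|<\|Mx\|/\ell.
$$
In the same way $y^TMx<\|My\|/\ell$. Multiplying the two inequalities shows that $(x,y)$ is not an $\ell$-equilibrium, and $\ell\ge e^{\sqrt{\ln n}}$.

Now condition on $\mathcal E$ and average over the seed. Some positive matrix $M$ gives success probability $O(T/\ell)$, which is below $1/10$ for large $n$.
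\end{proof}

For constant $k$ and exact feedback, the randomized round complexity therefore lies between $\Omega(\log\log n)$ and $O(\sqrt{\log n})$. We leave its exact order open, as well as the boundary case $\gamma=1/2$ of Theorem~\ref{thm:main}.

\end{document}
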